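\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\title{\LARGE\bf A Short Proof of the First-Order Connection between MP and DPP for Stochastic Recursive Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nie, Shi and Wu showed that, along an optimal trajectory of a stochastic recursive control problem, the ratio of two adjoint processes belongs to the first-order super-jet of the value function and is the only possible element of its sub-jet. This paper gives a short proof, without variational equations or higher moment estimates. It rests on a pointwise bound for the Taylor remainder of the Hamiltonian. The coefficients are assumed to satisfy the usual continuity, Lipschitz and growth conditions and to be differentiable in the state variables. Their derivatives need not be continuous, the control domain need not be convex, and the inclusions hold at all times outside a single null set.
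\end{abstract}

\section{Introduction}

Pontryagin's maximum principle (MP) describes an optimal trajectory through an adjoint variable, while Bellman's dynamic programming principle (DPP) describes it through the value function $V$. If $V$ is smooth, the adjoint variable is, up to sign, the gradient of $V$ along the trajectory; see Fleming and Rishel \cite{FR75} for deterministic systems and Bensoussan \cite{Ben82} for stochastic ones. Otherwise the gradient is replaced by the sub- and super-jets of viscosity theory, and the equality becomes a pair of inclusions. These were obtained by Zhou in \cite{Zhou90} for deterministic systems and in \cite{Zhou91} for stochastic ones (see also Chapter 5 of Yong and Zhou \cite{YZ99}).

A stochastic control problem is called recursive if its cost is given by a {\it backward stochastic differential equation} (BSDE), in the sense of Pardoux and Peng \cite{PP90}. The motivating example is the recursive utility of Duffie and Epstein \cite{DE92}. For such problems Peng established the DPP \cite{Peng92,Peng97} and, for a convex control domain, an MP with an adjoint triple $(p,q,k)$ \cite{Peng93}.

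Shi \cite{Shi10} connected the two principles for smooth $V$, by showing that $p(s)=q(s)V_x(s,\bar X(s))$ along the optimal state $\bar X$. Nie, Shi and Wu \cite{NSW16} removed the smoothness assumption on $V$. For a convex control domain and coefficients with bounded continuous first derivatives, their Theorem 3.1 states that
\begin{equation}\label{intro}
D_x^{1,-}V(s,\bar X(s))\subset\{p(s)q^{-1}(s)\}\subset D_x^{1,+}V(s,\bar X(s)),\quad\forall s\in[t,T],\ \mathbf{P}\mbox{-a.s.}
\end{equation}
Second-order inclusions have since been proved for non-convex control domains \cite{NSW17}, fully coupled systems \cite{HJX20}, stochastic evolution equations \cite{HLT25} and risk-sensitive problems \cite{DS26}. They involve second derivatives of the coefficients, so they do not give (\ref{intro}) under its original assumptions.

The proof in \cite{NSW16} perturbs the state at time $s$, writes variational equations for the perturbed solution, and estimates their four remainders one by one. The smallness of each remainder is derived from the convergence of the perturbed solution. This calls for higher moments, and for a separate $L^{1+\alpha}$ argument because of the martingale integrand of the BSDE.

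Our contribution is to remove this part of the proof. We consider only the Taylor remainder $R$ of the Hamiltonian at the optimal state, and observe that
\begin{equation}\label{idea}
|R(r,\theta)|\leq\rho_m(r)|\theta|+m|\theta|^2\quad\mbox{for every increment }\theta,
\end{equation}
where $\rho_m\downarrow0$ in $L^2$ as $m\to\infty$. The process $\rho_m$ is defined before any perturbation is made. Hence the $L^2$ stability estimate and one use of the Cauchy--Schwarz inequality suffice, and no limit of perturbed solutions is taken. The same argument shows that neither continuity of the derivatives nor convexity of the control domain is needed, and that the null set in (\ref{intro}) can be chosen independently of $s$.

The other ingredients are borrowed. Comparing $V$ with the cost of the frozen optimal control, applying It\^o's formula to the duality product, and passing through a countable dense set are all taken from \cite{Zhou91,YZ99,NSW16}. Expressing a cost difference through the Hamiltonian is the computation behind the sufficient conditions of optimality (Mangasarian \cite{Man66}; Section 5, Chapter 3 of \cite{YZ99}). Ma, Meng and Tang \cite{MMT26} also avoid expanding the perturbed state, for a non-recursive problem with jumps, by means of a random cost field that requires much smoother coefficients. Finally, bounding a function by a small term plus a large multiple of a square is an old device, familiar from the proof of Korovkin's approximation theorem. Here it gives a conditional form of the classical Fr\'echet differentiability of integral functionals on $L^2$.

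Section 2 formulates the problem and recalls the standard facts that we use. Section 3 contains the theorem, its proof and an example. Section 4 closes with some remarks.

\section{Problem Statement and Preliminaries}

Fix $T>0$ and a nonempty set $\mathbf{U}\subset\mathbf{R}^l$. For $t\in[0,T)$, the class $\mathcal{U}^w[t,T]$ of admissible controls consists of the 5-tuples $(\Omega,\mathcal{F},\mathbf{P},W;u)$ in which $W$ is a $d$-dimensional Brownian motion on $[t,T]$, with $W(t)=0$, on a complete probability space $(\Omega,\mathcal{F},\mathbf{P})$, and $u$ is a $\mathbf{U}$-valued process, progressively measurable for the augmented filtration $\{\mathcal{F}^t_s\}$ of $W$. We write $\mathbb{E}_s$ for $\mathbb{E}[\,\cdot\,|\mathcal{F}^t_s]$. As usual, $\mathcal{S}^2$ is the space of continuous adapted processes with $\mathbb{E}\sup_r|\psi(r)|^2<\infty$, and $\mathcal{M}^2$ is the space of progressively measurable processes with $\mathbb{E}\int|\psi(r)|^2dr<\infty$.

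For $s\in[t,T]$ and $\xi\in L^2(\mathcal{F}^t_s;\mathbf{R}^n)$, the controlled system on $[s,T]$ is
\begin{equation}\label{FBSDE}
\left\{
\begin{aligned}
 dX(r)&=b(r,X(r),u(r))dr+\sigma(r,X(r),u(r))dW(r),\\
-dY(r)&=f(r,X(r),Y(r),Z(r),u(r))dr-\langle Z(r),dW(r)\rangle,\\
  X(s)&=\xi,\qquad Y(T)=\phi(X(T)).
\end{aligned}
\right.
\end{equation}
The deterministic functions $b,\sigma,f,\phi$ take values in $\mathbf{R}^n,\mathbf{R}^{n\times d},\mathbf{R},\mathbf{R}$, respectively. We abbreviate $\theta=(x,y,z)\in\mathbf{R}^{n+1+d}$ and assume the following, for some constant $C>0$.

\medskip
\noindent{\bf (H1)}\quad The functions $b,\sigma$ are uniformly continuous, are $C$-Lipschitz in $x$, and satisfy $|b(r,x,u)|+|\sigma(r,x,u)|\leq C(1+|x|)$.

\medskip
\noindent{\bf (H2)}\quad The functions $f,\phi$ are uniformly continuous, are $C$-Lipschitz in $\theta$, and satisfy $|f(r,x,0,0,u)|+|\phi(x)|\leq C(1+|x|)$.

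\medskip
Then (\ref{FBSDE}) has a unique solution $\Theta^{s,\xi;u}=(X^{s,\xi;u},Y^{s,\xi;u},Z^{s,\xi;u})$ in $\mathcal{S}^2\times\mathcal{S}^2\times\mathcal{M}^2$ (see \cite{PP90,YZ99}).

\medskip
\noindent{\bf Problem (RSOCP).}\quad Given $(t,x)\in[0,T)\times\mathbf{R}^n$, find an admissible control that attains
\begin{equation*}
V(t,x):=\inf_{u\in\mathcal{U}^w[t,T]}\big(-Y^{t,x;u}(t)\big).
\end{equation*}
Such a control is called optimal. The value function $V$ is completed by $V(T,x):=-\phi(x)$.

\medskip
From now on we fix an initial pair $(t,x_0)$ and an optimal control $\bar u$ for it, and set $\bar\Theta=(\bar X,\bar Y,\bar Z):=\Theta^{t,x_0;\bar u}$. We work with the probability space and Brownian motion of $\bar u$, and denote by $\mathcal{U}$ the set of admissible controls on them. To treat running and terminal terms together, let
\begin{equation*}
\mu:=\mbox{Lebesgue measure on $[t,T)$ plus a unit mass at $T$}.
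\end{equation*}
The martingale integrands $Z$ and (below) $k$ are given the value $0$ at $T$.

We use two standard results, neither of which involves derivatives. The first is the $L^2$ stability estimate (Peng \cite{Peng97}; see also (3.2) and Proposition 3.1 of \cite{BL08}).

\medskip
\noindent{\bf Proposition 2.1}\quad{\it Under {\bf (H1), (H2)} there is a constant $K$ such that, for all $s\in[t,T]$, $u\in\mathcal{U}$ and $\xi,\xi'\in L^2(\mathcal{F}^t_s;\mathbf{R}^n)$,}
\begin{equation}\label{stability}
\mathbb{E}_s\int_{[s,T]}\big|\Theta^{s,\xi;u}-\Theta^{s,\xi';u}\big|^2d\mu\leq K^2|\xi-\xi'|^2,\quad\mathbf{P}\mbox{-a.s.}
\end{equation}

The second comes from Peng's treatment of the DPP \cite{Peng97}. His method is presented in English in Section 3 of \cite{WY08}; for the DPP with a non-compact control domain see also Section 2.4 of \cite{HLT25}.

\medskip
\noindent{\bf Proposition 2.2}\quad{\it Under {\bf (H1), (H2)} the function $V$ is continuous on $[0,T]\times\mathbf{R}^n$ and, for all $s\in[t,T]$ and $\xi\in L^2(\mathcal{F}^t_s;\mathbf{R}^n)$,}
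\begin{equation}\label{DPP}
V(s,\xi)=\operatorname*{ess\,inf}_{u\in\mathcal{U}}\big(-Y^{s,\xi;u}(s)\big),\quad\mathbf{P}\mbox{-a.s.}
\end{equation}

By uniqueness, $\bar\Theta=\Theta^{s,\bar X(s);\bar u}$ on $[s,T]$. Bellman's principle of optimality follows in the usual way: for each $s\in[t,T]$,
\begin{equation}\label{Bellman}
V(s,\bar X(s))=-\bar Y(s),\quad\mathbf{P}\mbox{-a.s.}
\end{equation}
Indeed, if (\ref{Bellman}) failed, (\ref{DPP}) would give $u\in\mathcal{U}$ such that $A=\{Y^{s,\bar X(s);u}(s)>\bar Y(s)\}$ has positive probability. Replacing $\bar u$ by $u$ on $(s,T]\times A$ raises $Y(s)$ on $A$, and changes neither $Y(s)$ off $A$ nor the generator before time $s$. The strict comparison theorem for BSDEs \cite{EPQ97} then gives a strictly larger $Y(t)$, contrary to optimality.

\medskip
\noindent{\bf Remark 2.1}\quad Peng works on a fixed probability space, which leads to the same $V$. To see this, note that by uniform continuity the infima above do not change if $\mathbf{U}$ is replaced by its closure. Every admissible control is then a.e.\ equal to a progressively measurable functional of its Brownian motion, and its cost depends only on that functional.

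\medskip
To define the adjoint processes we make one more assumption.

\medskip
\noindent{\bf (H3$'$)}\quad For each $(r,u)$, the functions $b,\sigma,f,\phi$ are differentiable in $\theta$.

\medskip
The derivatives are Borel measurable, and they are bounded by (H1), (H2). Assumption (H3) of \cite{NSW16} requires them also to be continuous, so it implies (H3$'$). The Hamiltonian is
\begin{equation*}
H(r,\theta,u,p,q,k):=\langle p,b(r,x,u)\rangle+\mbox{tr}\big[\sigma(r,x,u)^\top k\big]-qf(r,x,y,z,u).
\end{equation*}
With a bar denoting evaluation along $(\bar\Theta,\bar u,p,q,k)$, the adjoint equation of \cite{Peng93,NSW16} reads
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dp(r)&=-\bar H_x(r)dr+k(r)dW(r),& p(T)&=-q(T)\phi_x(\bar X(T)),\\
dq(r)&=-\bar H_y(r)dr-\langle\bar H_z(r),dW(r)\rangle,& q(t)&=1.
\end{aligned}
\right.
\end{equation}
Here $\bar H_x=\bar b_x^\top p+\sum_j(\bar\sigma^j_x)^\top k^j-q\bar f_x$, $\bar H_y=-q\bar f_y$ and $\bar H_z=-q\bar f_z$, where $j$ indexes columns. Thus $q$ is a stochastic exponential with bounded coefficients, so $q\in\mathcal{S}^2$ and $q>0$ on $[t,T]$. The pair $(p,k)\in\mathcal{S}^2\times\mathcal{M}^2$ is then the unique solution of a linear BSDE.

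\section{Main Result}

The first-order super- and sub-jets of $V$ in the space variable are
\begin{equation*}
\begin{aligned}
D_x^{1,+}V(s,x)&:=\big\{a\in\mathbf{R}^n:\ V(s,x+h)\leq V(s,x)+\langle a,h\rangle+o(|h|)\mbox{ as }h\to0\big\},\\
D_x^{1,-}V(s,x)&:=\big\{a\in\mathbf{R}^n:\ V(s,x+h)\geq V(s,x)+\langle a,h\rangle+o(|h|)\mbox{ as }h\to0\big\}.
\end{aligned}
\end{equation*}

\noindent{\bf Theorem 3.1}\quad{\it Assume {\bf (H1), (H2), (H3$'$)}. Let $\bar u$ be optimal for {\bf Problem (RSOCP)} at $(t,x_0)\in[0,T)\times\mathbf{R}^n$, with state $\bar\Theta=(\bar X,\bar Y,\bar Z)$, and let $(p,q,k)$ solve (\ref{adjoint}). Then there is an event of probability one on which, for all $s\in[t,T]$,}
\begin{equation}\label{connection}
D_x^{1,-}V(s,\bar X(s))\subset\{p(s)q^{-1}(s)\}\subset D_x^{1,+}V(s,\bar X(s)).
\end{equation}

{\it Proof.}\quad{\it Step 1: a pointwise bound.} Put
\begin{equation*}
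\mathcal{H}(r,\theta):=H(r,\theta,\bar u(r),p(r),q(r),k(r))\ \mbox{ for }r<T,\qquad\mathcal{H}(T,\theta):=-q(T)\phi(x),
\end{equation*}
and consider the Taylor remainder
\begin{equation*}
R(r,\theta):=\mathcal{H}(r,\bar\Theta(r)+\theta)-\mathcal{H}(r,\bar\Theta(r))-\langle\mathcal{H}_\theta(r,\bar\Theta(r)),\theta\rangle.
\end{equation*}
The Lipschitz conditions give $|R(r,\theta)|\leq L(r)|\theta|$, where $L$ is a positive constant multiple of $|p|+q+|k|$. In particular $0<L\in L^2(\mu\otimes\mathbf{P})$. For integers $m\geq1$, define
\begin{equation*}
\rho_m(r):=\sup_{0<|\theta|<L(r)/m}\frac{|R(r,\theta)|}{|\theta|}.
\end{equation*}
This process is measurable, since the supremum may be taken over rational $\theta$. If $|\theta|\geq L(r)/m$, then $L(r)|\theta|\leq m|\theta|^2$. Therefore
\begin{equation}\label{pointwise}
|R(r,\theta)|\leq\rho_m(r)|\theta|+m|\theta|^2\quad\mbox{for all }\theta.
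\end{equation}
By (H3$'$), $L\geq\rho_m\downarrow0$ pointwise. Hence $\Gamma_m:=\int_{[t,T]}\rho_m^2\,d\mu$ satisfies $\mathbb{E}\Gamma_m\to0$, by dominated convergence. The random variables
\begin{equation*}
\eta_m:=\sup_{s\in[t,T]\cap\mathbf{Q}}(\mathbb{E}_s\Gamma_m)^{1/2}
\end{equation*}
decrease in $m$, and Doob's maximal inequality gives $\mathbf{P}(\eta_m>\varepsilon)\leq\varepsilon^{-2}\mathbb{E}\Gamma_m$ for every $\varepsilon>0$. So $\eta_m\downarrow0$ almost surely.

\medskip
{\it Step 2: duality.} Fix $s\in[t,T]\cap\mathbf{Q}$ and $h\in\mathbf{Q}^n$. On $[s,T]$ let
\begin{equation*}
\hat\Theta=(\hat X,\hat Y,\hat Z):=\Theta^{s,\bar X(s)+h;\bar u}-\bar\Theta,
\end{equation*}
and let $\hat b,\hat\sigma,\hat f$ be the differences of $b,\sigma,f$ along these two solutions. It\^o's product rule, applied directly to (\ref{FBSDE}) and (\ref{adjoint}), gives
\begin{equation*}
\begin{aligned}
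d\langle p,\hat X\rangle&=\big[\langle p,\hat b\rangle+\mbox{tr}(\hat\sigma^\top k)-\langle\bar H_x,\hat X\rangle\big]dr+\langle\hat\sigma^\top p+k^\top\hat X,dW\rangle,\\
d(q\hat Y)&=\big[-q\hat f-\bar H_y\hat Y-\langle\bar H_z,\hat Z\rangle\big]dr+q\langle\hat Z+\hat Y\bar f_z,dW\rangle.
\end{aligned}
\end{equation*}
The two drifts add up to $R(r,\hat\Theta(r))$. By the terminal conditions, $\langle p,\hat X\rangle+q\hat Y$ equals $-R(T,\hat\Theta(T))$ at time $T$. Each term in the stochastic integrands is a product of a process in $\mathcal{S}^2$ and one in $\mathcal{M}^2$, so the integrals are martingales by the Burkholder--Davis--Gundy inequality. Consequently,
\begin{equation}\label{duality}
-q(s)\hat Y(s)-\langle p(s),h\rangle=\mathbb{E}_s\int_{[s,T]}R(r,\hat\Theta(r))\,\mu(dr),\quad\mathbf{P}\mbox{-a.s.}
\end{equation}

\medskip
{\it Step 3: conclusion.} By (\ref{DPP}) and (\ref{Bellman}), $V(s,\bar X(s)+h)-V(s,\bar X(s))\leq-\hat Y(s)$. Multiply by $q(s)>0$ and use (\ref{duality}) and (\ref{pointwise}), followed by the Cauchy--Schwarz inequality and (\ref{stability}). This gives, almost surely,
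\begin{equation}\label{key}
\begin{aligned}
&q(s)\big[V(s,\bar X(s)+h)-V(s,\bar X(s))\big]-\langle p(s),h\rangle\\
&\qquad\leq\mathbb{E}_s\int_{[s,T]}\big(\rho_m|\hat\Theta|+m|\hat\Theta|^2\big)d\mu\ \leq\ K\eta_m|h|+mK^2|h|^2.
\end{aligned}
\end{equation}
There are countably many triples $(s,h,m)$, and the first and last members of (\ref{key}) are continuous in $(s,h)$. Hence there is an event of probability one on which $\eta_m\to0$ and the inequality between these two members holds for all $s\in[t,T]$, $h\in\mathbf{R}^n$ and $m\geq1$. On this event, divide by $q(s)|h|$, let $h\to0$, and then let $m\to\infty$. We obtain $p(s)q^{-1}(s)\in D_x^{1,+}V(s,\bar X(s))$ for every $s$.

If $a\in D_x^{1,-}V(s,\bar X(s))$, subtracting the two jet inequalities gives $\langle a-p(s)q^{-1}(s),h\rangle\leq o(|h|)$. Taking $h=\lambda(a-p(s)q^{-1}(s))$ with $\lambda\downarrow0$ shows that $a=p(s)q^{-1}(s)$.\quad$\Box$

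\medskip
\noindent{\bf Remark 3.1}\quad Theorem 3.1 contains Theorem 3.1 of \cite{NSW16}, with either order of the quantifiers in (\ref{intro}). Both proofs use (\ref{stability}), the inequality contained in (\ref{DPP}), and (\ref{Bellman}). In the numbering of \cite{NSW16}, we have dispensed with the moments of order above two in (18)--(19), the variational equations (20)--(21), the four remainder estimates (22)--(23), and the four H\"older estimates after (24). Nor do we use the differentiability of solutions of (\ref{FBSDE}) with respect to initial data. What keeps the argument in $L^2$ is the random radius $L(r)/m$: outside it, the unbounded weight $L(r)$ is absorbed into $m|\theta|$.

\medskip
Both inclusions in (\ref{connection}) can be strict, by Example 3.1 of \cite{NSW16}. The next example shows that the $o(|h|)$ bound supplied by (\ref{key}) cannot in general be deterministic.

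\medskip
\noindent{\bf Example 3.1}\quad Take $n=d=1$, $(t,x_0)=(0,0)$, $b=f=0$, and
\begin{equation*}
\sigma(r,x,u)=(T/2-r)^+,\qquad\phi(x)=\int_0^x\sin(y^2)\,dy.
\end{equation*}
Assumptions (H1), (H2) hold, the derivatives in $\theta$ are bounded and continuous, and every control is optimal. The variable $G:=\bar X(T/2)$ is a nondegenerate Gaussian. For $s\geq T/2$ we have $\bar X(s)=G$, $V(s,\cdot)=-\phi$, $q(s)=1$ and $p(s)=-\sin(G^2)$. The first member of (\ref{key}) is therefore
\begin{equation*}
\phi(G)-\phi(G+h)+h\sin(G^2).
\end{equation*}
Since $\phi$ has a finite limit at $+\infty$ and $G$ has full support, the essential supremum of this expression is at least $|h|$ for every $h$. So it admits no deterministic bound of order $o(|h|)$.

Up to sign, this expression is the terminal remainder $\varepsilon_4(T)$ of \cite{NSW16}. The deterministic modulus in estimate (22) of that paper thus requires more than its (H3), for instance uniform continuity of the derivatives. The proof above shows that its theorem holds without such an addition.

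\section{Concluding Remarks}

Under (H1), (H2) and differentiability of the coefficients in the state variables, the first-order connection between MP and DPP follows from standard dynamic programming and stability results, the identity (\ref{duality}), and the elementary bound (\ref{pointwise}). Optimality enters only through (\ref{Bellman}). The maximum condition is never invoked, which is why convexity of the control domain plays no part.

The argument is limited to first order. The term $mK^2|h|^2$ in (\ref{key}) is negligible compared with $|h|$ but not with $|h|^2$, so it does not yield the second-order inclusions of \cite{NSW17}.

\begin{thebibliography}{99}

\bibitem{Ben82}A. Bensoussan, Lectures on stochastic control. \emph{Lecture Notes in Mathematics}, vol. 972, Springer-Verlag, Berlin, 1982.

\bibitem{BL08}R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations. \emph{SIAM J. Control Optim.}, {\bf 47(1)}, 444--475, 2008. Numbering as in arXiv:math/0702131.

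\bibitem{DS26}H. Dong, J.T. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework. arXiv:2602.05361, 2026.

\bibitem{DE92}D. Duffie, L.G. Epstein, Stochastic differential utility. \emph{Econometrica}, {\bf 60(2)}, 353--394, 1992.

\bibitem{EPQ97}N. El Karoui, S.G. Peng and M.C. Quenez, Backward stochastic differential equations in finance. \emph{Math. Finance}, {\bf 7(1)}, 1--71, 1997.

\bibitem{FR75}W.H. Fleming, R.W. Rishel, \emph{Deterministic and Stochastic Optimal Control}, Springer-Verlag, New York, 1975.

\bibitem{HJX20}M. Hu, S. Ji and X. Xue, Stochastic maximum principle, dynamic programming principle, and their relationship for fully coupled forward-backward stochastic controlled systems. \emph{ESAIM Control Optim. Calc. Var.}, {\bf 26}, Article 81, 2020.

\bibitem{HLT25}Y. Hu, G. Liu and S. Tang, Relationship between maximum principle and dynamic programming principle for recursive optimal control problem of stochastic evolution equations. arXiv:2507.06118, 2025.

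\bibitem{MMT26}X. Ma, Q. Meng and S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach. arXiv:2612.33013, 2026.

\bibitem{Man66}O.L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems. \emph{SIAM J. Control}, {\bf 4(1)}, 139--152, 1966.

\bibitem{NSW16}T.Y. Nie, J.T. Shi and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in local case. arXiv:1603.02596, 2016.

\bibitem{NSW17}T.Y. Nie, J.T. Shi and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case. \emph{SIAM J. Control Optim.}, {\bf 55(5)}, 3258--3294, 2017.

\bibitem{PP90}E. Pardoux, S.G. Peng, Adapted solution of a backward stochastic differential equation. \emph{Syst. \& Control Lett.}, {\bf 14(1)}, 55--61, 1990.

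\bibitem{Peng92}S.G. Peng, A generalized dynamic programming principle and Hamilton--Jacobi--Bellman equation. \emph{Stoch. \& Stoch. Reports}, {\bf 38(2)}, 119--134, 1992.

\bibitem{Peng93}S.G. Peng, Backward stochastic differential equations and applications to optimal control. \emph{Appl. Math. Optim.}, {\bf 27(2)}, 125--144, 1993.

\bibitem{Peng97}S.G. Peng, Backward stochastic differential equations: stochastic optimization theory and viscosity solutions of HJB equations. \emph{Topics on Stochastic Analysis}, J. Yan, S. Peng, S. Fang and L. Wu, eds., Science Press, Beijing, 85--138, 1997 (in Chinese).

\bibitem{Shi10}J.T. Shi, The relationship between maximum principle and dynamic programming principle for stochastic recursive optimal control problems and applications to finance. \emph{Proc. 29th Chinese Control Conf.}, 1535--1540, 2010.

\bibitem{WY08}Z. Wu, Z.Y. Yu, Dynamic programming principle for one kind of stochastic recursive optimal control problem and Hamilton--Jacobi--Bellman equation. \emph{SIAM J. Control Optim.}, {\bf 47(5)}, 2616--2641, 2008. Numbering as in arXiv:0704.3775.

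\bibitem{YZ99}J.M. Yong, X.Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer-Verlag, New York, 1999.

\bibitem{Zhou90}X.Y. Zhou, Maximum principle, dynamic programming, and their connection in deterministic control. \emph{J. Optim. Theory Appl.}, {\bf 65(2)}, 363--373, 1990.

\bibitem{Zhou91}X.Y. Zhou, A unified treatment of maximum principle and dynamic programming in stochastic controls. \emph{Stoch. \& Stoch. Reports}, {\bf 36}, 137--161, 1991.

\end{thebibliography}
\end{document}
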